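# The Exact Local Rate of Preconditioned Riemannian Gradient Descent for Low-Multilinear-Rank Tensor Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian methods for tensor completion are usually compared at a fixed oversampling ratio OS, the number of samples per degree of freedom. Existing guarantees require OS to grow with the dimension. This paper determines the local convergence rate at fixed OS and how much preconditioning can improve it. For Tucker tensors with random factors and at least polylogarithmic rank, we prove that the Riemannian Hessian at the solution follows the Marchenko–Pastur law and has no outlying eigenvalues. Riemannian Gradient Descent (RGD) therefore converges locally for every $\mathrm{OS}>1$, with optimal contraction factor $2\sqrt{\mathrm{OS}}/(1+\mathrm{OS})$. No fixed Kronecker-product metric improves this factor, even one chosen with knowledge of the solution. Diagonal metrics of bounded distortion that change at every step, as in Preconditioned RGD (PRGD), do no better from a random initial error than a preset step size schedule in the canonical metric.

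## 1. Introduction

Multiway data in imaging, recommendation and signal processing are often incomplete, and low multilinear rank is a standard model for filling in the missing entries. Let $\mathbb M_r$ be the manifold of tensors in $\mathbb R^{n\times n\times n}$ of multilinear rank $(r,r,r)$. Each entry of $\mathcal X_*\in\mathbb M_r$ is observed independently with probability $p$, and $\Omega$ is the observed set. The completion problem is

$$\min_{\mathcal X\in\mathbb M_r} f(\mathcal X):=\tfrac12\|\mathscr P_\Omega(\mathcal X-\mathcal X_*)\|_F^2. \tag{1}$$

Its difficulty is measured by the oversampling ratio

$$\mathrm{OS}=pn^3/d,\qquad d:=\dim\mathbb M_r=r^3+3r(n-r).$$

### 1.1. Related Works

Two lines of work are relevant. The first concerns local convergence. (Wang et al., 2023, Theorem 6) prove a contraction factor $1/2$ for RGD from $O(nr^2\log n)$ samples at bounded incoherence. For matrices, (Cai et al., 2026, Theorem 4.1) obtain $3/8$ from $O(nr\log n)$ samples, and the logarithm cannot be removed under incoherence alone (Hariri, 2026). Yet on random matrices, (Wei et al., 2020) observe recovery when OS is only slightly above one.

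The second line concerns random subsets of a frame. (Tropp, 2008) bounds their conditioning with a logarithmic loss. (Haikin et al., 2017) found numerically that many deterministic frames have the spectral laws of random ones, and (Magsino et al., 2021; Kunisky, 2023) proved such laws for classes of highly delocalized frames. A convergence rate, however, depends on the extreme eigenvalues. (Chafaï & Tikhomirov, 2018) locate these when every projection of the sampled vector has a concentrated norm. That condition fails here for $r\le\sqrt n$, because a sample acts largely on its own three slices.

(Zhang et al., 2025) introduced PRGD, which uses a diagonal Kronecker-product metric computed from the current gradient. They also developed the tangent space calculus for dense Kronecker metrics. They report roughly tenfold speedups at OS between 10 and 20. Their guarantee, a contraction factor $0.351$ from about $n^{3/2}$ samples, does not cover bounded OS and does not compare metrics. This suggests the following question:

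*At a fixed oversampling ratio, what is the best local rate that any Kronecker-product metric can achieve?*

### 1.2. Our Contributions

We answer the question for a class of *flat* tensors, which includes the random orthogonal model.

- *Exact spectrum and rate.* The extreme eigenvalues of the normalized Hessian converge to $(1\pm\mathrm{OS}^{-1/2})^2$. Local linear convergence thus needs only $(1+\delta)d$ samples for any fixed $\delta>0$. This is optimal including the constant.
- *Fixed metrics.* The canonical metric is asymptotically optimal among all Kronecker metrics, dense or diagonal, even when they depend on $\Omega$ and $\mathcal X_*$.
- *Adaptive metrics.* We determine the smallest error reachable in $t$ steps with adaptive diagonal metrics, step sizes and momentum, each of bounded size. The canonical metric attains it.

The spectral proof combines the moving barrier of (Batson et al., 2012) with resolvent martingales along characteristics, as in (von Soosten & Warzel, 2019). The added ingredient is a closed system of entrywise estimates, which replaces the projection condition. For scalar step sizes, the optimal polynomials under the Marchenko–Pastur law are due to (Pedregosa & Scieur, 2020). To handle preconditioners we use self-avoiding walk polynomials (Hopkins & Steurer, 2017), whose link with orthogonal polynomials is familiar in free probability (Anshelevich, 2000).

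**Notations.** We set $\gamma=1/\mathrm{OS}$ and

$$\lambda_\pm=(1\pm\sqrt\gamma)^2,\qquad \rho_*=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}=\frac{2\sqrt{\mathrm{OS}}}{1+\mathrm{OS}}.$$

The Marchenko–Pastur law $\mu_\gamma$ has density $\sqrt{(\lambda_+-x)(x-\lambda_-)}/(2\pi\gamma x)$ on $[\lambda_-,\lambda_+]$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\operatorname{cond}$ for the ratio of the largest to the smallest eigenvalue. Subscripts $e,f,h$ range over $[n]^3$. An event holds *with overwhelming probability* if it fails with probability $O(n^{-k})$ for every $k$.

## 2. Preliminaries

### 2.1. Tucker Format and Tangent Space

Write $\mathcal X_*=\mathcal C\times_{i=1}^3U_i$ with $U_i^\top U_i=I_r$. Let $\mathbb U_i$ and $\mathbb V_i$ be the column and row spaces of the matricization $\mathscr M_i(\mathcal X_*)$. Let $\sigma_{\max}$ and $\sigma_{\min}$ be the largest and smallest nonzero singular values among the three matricizations, and put $\kappa=\sigma_{\max}/\sigma_{\min}$.

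The tangent space at $\mathcal X_*$ is the orthogonal sum (Koch & Lubich, 2010)

$$\mathbb T=\mathbb T_0\oplus\mathbb T_1\oplus\mathbb T_2\oplus\mathbb T_3,\qquad \mathbb T_0=\mathbb U_1\otimes\mathbb U_2\otimes\mathbb U_3,\quad \mathbb T_i=\mathbb U_i^\perp\otimes\mathbb V_i, \tag{2}$$

where $\mathbb U_i^\perp$ occupies mode $i$. We identify $\mathbb T$ isometrically with $\mathbb R^d$.

### 2.2. Flatness Condition

**Definition 2.1.** Put $\varepsilon=\log^{-12}n$. The tensor $\mathcal X_*$ is *flat* if $d\le\varepsilon n^3$ and the orthogonal projector onto $\mathbb T$ satisfies

$$\Big|\frac{n^3}{d}(\mathscr P_{\mathbb T})_{ef}-\delta_{ef}\Big|\le\varepsilon\qquad\text{for all }e,f.$$

**Proposition 2.2.** *Let $\mathcal C$ be any core with condition number $\kappa$, and let $U_1,U_2,U_3$ be independent and Haar distributed. If $\kappa^2\log^{29}n\le r\le n/\log^5n$, then $\mathcal X_*$ is flat with probability $1-O(n^{-10})$.*

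The exponents are not optimized, but some growth of $r$ is necessary. If $r=o(\log n)$ and OS is fixed, then some slice is unobserved with probability tending to one.

## 3. Local Form of Preconditioned RGD

### 3.1. Kronecker Metrics

Positive definite matrices $G_1,G_2,G_3$ define the operator $\mathscr W\mathcal Z=\mathcal Z\times_{i=1}^3G_i$ and the metric $\langle\mathscr W\cdot,\cdot\rangle$. Let $\widetilde{\mathscr P}_{\mathcal X}$ be the projection onto the tangent space at $\mathcal X$ in this metric, and let $\mathscr H_r$ be the truncated higher-order SVD. One step of preconditioned RGD is

$$\mathcal X^+=\mathscr H_r\big(\mathcal X-\alpha p^{-1}\widetilde{\mathscr P}_{\mathcal X}\mathscr W^{-1}\mathscr P_\Omega(\mathcal X-\mathcal X_*)\big). \tag{3}$$

RGD is the case $G_i=I$. After a scalar normalization, the version of PRGD analyzed in (Zhang et al., 2025) has $\alpha=1$ and diagonal $G_i$ with $I\preceq G_i\preceq2^{1/6}I$, recomputed at each step. Its trimming operation is inactive near $\mathcal X_*$.

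### 3.2. Linearization

Define two operators on $\mathbb T$:

$$H=p^{-1}\mathscr P_{\mathbb T}\mathscr P_\Omega\mathscr P_{\mathbb T},\qquad B=\mathscr P_{\mathbb T}\mathscr W\mathscr P_{\mathbb T}.$$

The first is the Riemannian Hessian of $f/p$ at $\mathcal X_*$.

**Lemma 3.1.** *Fix $n$ and $\Omega$. As $\mathcal X\to\mathcal X_*$ in $\mathbb M_r$,*

$$\mathcal X^+-\mathcal X_*=(I-\alpha B^{-1}H)\mathscr P_{\mathbb T}(\mathcal X-\mathcal X_*)+O(\|\mathcal X-\mathcal X_*\|_F^2),$$

*uniformly over compact sets of step sizes and positive definite metrics.*

The local rate of a fixed metric is therefore the spectral radius of $I-\alpha B^{-1}H$. For varying metrics, with momentum also allowed, the linearized errors satisfy

$$E_{j+1}=E_j-\alpha_jB_j^{-1}HE_j+\beta_j(E_j-E_{j-1}),\qquad E_{-1}=E_0\in\mathbb T. \tag{4}$$

## 4. Recovery Guarantee and Its Optimality

Throughout, $\mathrm{OS}>1$ is fixed, $n$ and $r$ tend to infinity, and $\mathcal X_*$ is flat and independent of $\Omega$. We begin with the spectrum of $H$.

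**Theorem 4.1.** *For every $\delta>0$, with overwhelming probability all eigenvalues of $H$ lie in $[\lambda_--\delta,\lambda_++\delta]$. Their empirical distribution converges in probability to $\mu_\gamma$. In particular, the extreme eigenvalues converge in probability to $\lambda_\pm$.*

**Corollary 4.2.** *For $0<\delta<1-\rho_*$ there is $c>0$ such that the following holds with overwhelming probability. From every $\mathcal X^0\in\mathbb M_r$ with $\|\mathcal X^0-\mathcal X_*\|_F\le c\sqrt p\,\sigma_{\min}$, RGD with $\alpha=1/(1+\gamma)$ satisfies*

$$\|\mathcal X^{t+1}-\mathcal X_*\|_F\le(\rho_*+\delta)\|\mathcal X^t-\mathcal X_*\|_F\qquad\text{for all }t\ge0.$$

For $\mathrm{OS}<1$ the Hessian is singular, since $|\Omega|<d$ with high probability. The threshold is therefore sharp. Theorem 4.1 also shows that the customary RGD step $\alpha=1$ is locally unstable when $\mathrm{OS}<3+2\sqrt2$.

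We next optimize over the metric.

**Theorem 4.3.** *Let the infimum run over all positive definite $G_1,G_2,G_3$, chosen after $\Omega$ and $\mathcal X_*$ are known. Then, in probability,*

$$\inf_{G_1,G_2,G_3}\operatorname{cond}(B^{-1}H)\longrightarrow\frac{\lambda_+}{\lambda_-}=\Big(\frac{\sqrt{\mathrm{OS}}+1}{\sqrt{\mathrm{OS}}-1}\Big)^2.$$

*Hence the best local rate of (3), over all Kronecker metrics and step sizes, converges to $\rho_*$.*

Since PRGD recomputes its metric at every step, it needs a separate statement.

**Theorem 4.4.** *Fix $t\ge1$ and $\Lambda\ge1/\lambda_-$. Let $E_0$ be standard Gaussian in $\mathbb T$ and independent of $\Omega$. In (4), allow any $|\alpha_j|,|\beta_j|\le\Lambda$ and any diagonal $I\preceq G_{j,i}\preceq\Lambda I$, chosen after $\Omega$, $\mathcal X_*$ and $E_0$ are known. Then, in probability,*

$$\min\frac{\|E_t\|^2}{\|E_0\|^2}\longrightarrow\frac1{1+\mathrm{OS}+\dots+\mathrm{OS}^t}.$$

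*The limit is attained by the canonical metric, without momentum, with step sizes that depend only on $t$ and OS.*

Appendix A proves Proposition 2.2 and Lemma 3.1. Appendix B proves Theorem 4.1 and Corollary 4.2, and Appendix C proves Theorems 4.3 and 4.4.

## 5. Relation to the Reported Experiments

At $\mathrm{OS}=10$ we have $\rho_*\approx0.575$, so RGD reduces a local error by a factor $10^4$ within 17 steps. By Theorem 4.4, every admissible sequence of diagonal metrics needs at least 8 steps from a random direction. In our regime, the local phase cannot produce a tenfold speedup.

The corresponding experiments of (Zhang et al., 2025) use $r=5$ and $n\le200$, which our asymptotic results do not cover. The results suggest, without proving, that the observed gain arises far from the solution or from unevenness among slices at small rank. We report no new experiments.

## 6. Conclusion

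For flat tensors, the oversampling ratio alone determines the local rate of RGD, and no fixed Kronecker metric improves it. Three questions remain open.

- *Initialization.* Our guarantees are local. We do not give a method that reaches the neighborhood in Corollary 4.2 from $(1+\delta)d$ samples.
- *Uneven tensors.* The best metric for unequal leverage scores or nonuniform sampling is not determined here.
- *Unbounded distortion.* Theorem 4.4 keeps $t$ and $\Lambda$ fixed as $n$ grows.

## References

Anshelevich, M. Free stochastic measures via noncrossing partitions. *Adv. Math.*, 2000.

Batson, J., Spielman, D., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

Cai, J.-F., Miao, L., Wang, Y., and Xian, Y. Provable near-optimal low-multilinear-rank tensor recovery. Preprint, 2020.

Cai, J.-F., Lu, X., and You, J. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

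Chafaï, D. and Tikhomirov, K. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Relat. Fields*, 2018.

De Lathauwer, L., De Moor, B., and Vandewalle, J. A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.*, 2000.

Haikin, M., Zamir, R., and Gavish, M. Random subsets of structured deterministic frames have MANOVA spectra. *PNAS*, 2017.

Hariri, E. Optimal matrix completion. arXiv:2611.40571, 2026.

Hopkins, S. and Steurer, D. Efficient Bayesian estimation from few samples. *FOCS*, 2017.

Koch, O. and Lubich, C. Dynamical tensor approximation. *SIAM J. Matrix Anal. Appl.*, 2010.

Kunisky, D. Generic MANOVA limit theorems for products of projections. Preprint, 2023.

Magsino, M., Mixon, D., and Parshall, H. Kesten–McKay law for random subensembles of Paley equiangular tight frames. *Constr. Approx.*, 2021.

Pedregosa, F. and Scieur, D. Acceleration through spectral density estimation. *ICML*, 2020.

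Tropp, J. On the conditioning of random subdictionaries. *Appl. Comput. Harmon. Anal.*, 2008.

Tropp, J. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.

von Soosten, P. and Warzel, S. Random characteristics for Wigner matrices. *Electron. Commun. Probab.*, 2019.

Wang, H., Chen, J., and Wei, K. Implicit regularization and entrywise convergence of Riemannian optimization for low Tucker-rank tensor completion. *JMLR*, 2023.

Wei, K., Cai, J.-F., Chan, T., and Leung, S. Guarantees of Riemannian optimization for low rank matrix completion. *Inverse Probl. Imaging*, 2020.

Zhang, Y., Bian, F., Zhang, X., and Cai, J.-F. Preconditioned Riemannian gradient descent algorithm for low-multilinear-rank tensor completion. *ICML*, 2025.

## A. Appendix

We use four known facts.

**(F1)** (Hanson–Wright inequality.) For a standard Gaussian vector $g$ and a fixed matrix $M$, we have $|g^\top Mg-\operatorname{tr}M|\le C(\|M\|_F\sqrt x+\|M\|x)$ with probability at least $1-2e^{-x}$.

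**(F2)** (Cai et al., 2020, Lemma 5.2.) If $\mathcal X\in\mathbb M_r$ and $\mathcal E=\mathcal X-\mathcal X_*$ satisfies $\|\mathcal E\|_F\le\sigma_{\min}/2$, then $\|\mathcal E-\mathscr P_{\mathbb T}\mathcal E\|_F\le C\|\mathcal E\|_F^2/\sigma_{\min}$.

**(F3)** (Wei et al., 2020, Lemma 4.1.) The column and row projectors of $\mathscr M_i(\mathcal X)$ differ from those of $\mathscr M_i(\mathcal X_*)$ by at most $\|\mathcal E\|_F/\sigma_{\min}$ in norm. By (2), $\|\mathscr P_{\mathbb T_{\mathcal X}}-\mathscr P_{\mathbb T}\|\le9\|\mathcal E\|_F/\sigma_{\min}$.

**(F4)** (De Lathauwer et al., 2000.) The error $\|\mathscr H_r(\mathcal Y)-\mathcal Y\|_F^2$ is at most the sum over $i$ of the squared distances from $\mathscr M_i(\mathcal Y)$ to the matrices of rank $r$.

### Proof of Proposition 2.2

*Proof.* For a Haar factor $U$ and a fixed $M\in\mathbb R^{r\times r}$, with probability $1-O(n^{-20})$,

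$$\big|(UMU^\top)_{jj'}-\delta_{jj'}\operatorname{tr}M/n\big|\le C\|M\|_F\log n/n. \tag{5}$$

To see this, extend $U$ to a Haar orthogonal matrix. For $j=j'$, write its $j$th row as $g/\|g\|$ and apply (F1) to the numerator and denominator. For $j\ne j'$, condition on row $j'$ and let $u$ be its first $r$ coordinates. Row $j$ is then uniform on the unit sphere of a hyperplane, so the entry is at most $C\|Mu\|\sqrt{\log n/n}$ in absolute value. The first case, applied to $M^\top M$, bounds $\|Mu\|$.

Let $\Pi$ project $\mathbb R^r\otimes\mathbb R^r$ onto the row space of $\mathscr M_1(\mathcal C)$. Since $\Pi\preceq\mathscr M_1(\mathcal C)^\top\mathscr M_1(\mathcal C)/\sigma_{\min}^2$, both partial traces of $\Pi$ have norm at most $\kappa^2$. They have trace $r$, so their Frobenius norms are at most $\kappa\sqrt r$.

For rows $w_k,w_{k'}$ of $U_3$, put $M=(I\otimes w_k)^\top\Pi(I\otimes w_{k'})$. Applying (5) to the trace and to each entry of $M$ gives

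$$\operatorname{tr}M=\delta_{kk'}\frac rn+O\Big(\frac{\kappa\sqrt r\log n}n\Big),\qquad\|M\|_F=O\Big(\frac{\kappa\sqrt r\log n}n\Big).$$

Now apply (5) to $U_2$ and $M$, and set $\zeta=\kappa\log^2n/\sqrt r$. The projector onto $\mathbb V_1$ has entries $rn^{-2}(\delta_{jj'}\delta_{kk'}+O(\zeta))$, and likewise in the other modes. By (5) with $M=I$, the projector onto $\mathbb U_i$ has entries $rn^{-1}(\delta_{jj'}+O(\zeta))$.

These estimates involve $O(n^4)$ events. Substituting them into (2) yields $(\mathscr P_{\mathbb T})_{ef}=dn^{-3}(\delta_{ef}+O(\zeta))$. The bounds on $r$ give $\zeta=o(\varepsilon)$ and $d=o(\varepsilon n^3)$. ∎

### Proof of Lemma 3.1

*Proof.* Let $\mathcal Z\in\mathbb T$ with $\|\mathcal Z\|_F\le\sigma_{\min}/2$. In the singular bases of $\mathscr M_i(\mathcal X_*)$,

$$\mathscr M_i(\mathcal X_*+\mathcal Z)=\begin{pmatrix}\Sigma+Z_{11}&Z_{12}\\Z_{21}&0\end{pmatrix}.$$

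Replacing the zero block by $Z_{21}(\Sigma+Z_{11})^{-1}Z_{12}$ gives a matrix of rank $r$. Hence (F4) implies, for every tensor $\mathcal N$,

$$\|\mathscr H_r(\mathcal X_*+\mathcal Z+\mathcal N)-\mathcal X_*-\mathcal Z\|_F\le C\big(\|\mathcal N\|_F+\|\mathcal Z\|_F^2/\sigma_{\min}\big). \tag{6}$$

The definition of the weighted projection gives $\widetilde{\mathscr P}_{\mathcal X_*}\mathscr W^{-1}=B^{-1}\mathscr P_{\mathbb T}$, and $\widetilde{\mathscr P}_{\mathcal X}$ is smooth in $(\mathcal X,\mathscr W)$. By (F2), the argument of $\mathscr H_r$ in (3) is therefore $\mathcal X_*+(I-\alpha B^{-1}H)\mathscr P_{\mathbb T}\mathcal E+O(\|\mathcal E\|_F^2)$. Now apply (6). ∎

## B. Appendix

Put $L=\log^2n$, so that $\varepsilon=L^{-6}$. Let $a_e\in\mathbb T$ be $p^{-1/2}$ times the projection of the $e$th coordinate tensor. Then

$$H=\sum_{e\in\Omega}a_ea_e^\top,\qquad p\sum_ea_ea_e^\top=I,\qquad|a_e^\top a_f-\gamma\delta_{ef}|\le L^{-6},\qquad p=O(L^{-6}). \tag{7}$$

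The proof of Theorem 4.1 uses no other property of $\mathbb T$.

Let each index arrive at an independent exponential time of rate $p'=-\log(1-p)$. Let $\Omega_t$ be the set of arrivals by time $t$, and $H_t=\sum_{e\in\Omega_t}a_ea_e^\top$. We may take $\Omega=\Omega_1$. Abbreviate $\sum'_h=p'\sum_{h\notin\Omega_t}$, so that

$$\sum\nolimits'_ha_ha_h^\top=(p'/p)(I-pH_t),\qquad p'/p=1+O(p). \tag{8}$$

The first lemma is a continuous-time form of the matrix Freedman inequality (Tropp, 2011). It includes the scalar case.

**Lemma B.1.** *Suppose that $M_0=0$, that $M_t$ jumps by a predictable symmetric matrix $J_h$ of size at most $d$ when $h$ arrives, and that it otherwise moves with velocity $-\sum'_hJ_h$. Assume $\|J_h\|\le b$ and $\|\sum'_hJ_h^2\|\le v$ at all times. Then, with probability at least $1-2de^{-L}$,*

$$\sup_{t\le w}\|M_t\|\le2\sqrt{vwL}+2bL.$$

*Proof.* Let $|\theta|\le1/b$. By the Golden–Thompson inequality, the drift of $\operatorname{tr}e^{\theta M_t}$ is at most

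$$\operatorname{tr}\Big(e^{\theta M_t}\sum\nolimits'_h(e^{\theta J_h}-I-\theta J_h)\Big)\le\theta^2v\operatorname{tr}e^{\theta M_t}.$$

So $e^{-\theta^2vt}\operatorname{tr}e^{\theta M_t}$ is a nonnegative supermartingale. Apply the maximal inequality with $\theta=\pm\min\{1/b,\sqrt{L/(vw)}\}$. ∎

We call $v$ the *variance rate*.

Let $z$ lie in a fixed compact subset of the real set $\{0<|z|<\sqrt\gamma\}$. Constants below may depend on this subset and on $\gamma$. Define the barrier $u_z$ and its resolvent by

$$\xi=1+z,\qquad s=\frac z{1+z},\qquad u_z(t)=\xi\Big(t+\frac\gamma z\Big),\qquad R=R_t=(u_z(t)I-H_t)^{-1}.$$

Then $\xi=1/(1-s)$ and $R_0=(s/\gamma)I$. For $e,f\notin\Omega_t$, put

$$g_{ef}=a_e^\top Ra_f-s\delta_{ef},\qquad S_e=\|Ra_e\|^2,\qquad F_e=\sum\nolimits'_{f\ne e}g_{ef}^4.$$

Set $k=(1+\gamma/z^2)/2>1$ and $\bar S(t)=\xi^{-2}/(k-t)$. This function is bounded on $[0,1]$ and satisfies $\bar S'=\xi^2\bar S^2$. Moreover, $\bar S(0)$ exceeds $s^2/\gamma$ by a positive constant.

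For a constant $A$, let $\tau$ be the first time in $[0,1]$ at which one of the following inequalities fails, with $\tau=\infty$ if none does:

$$\|R\|<L^2,\quad\|H_t\|<L^{3/2},\quad|g_{ef}|<L^{-4}e^{At},\quad S_e<\bar S(t),\quad F_e<L^{-10}e^{At}. \tag{9}$$

By (7), at time zero $g_{ef}=O(L^{-6})$, $S_e=s^2/\gamma+o(1)$ and $F_e=O(L^{-12})$. Hence $\tau>0$. Finally, let $m=\lceil L^{3/2}\rceil$.

**Lemma B.2.** *If $A$ is large enough, then with overwhelming probability:*

*(a) if $\tau\le1$, then $\|R_\tau\|\ge L^2$;*

*(b) for every $j<m$ with $\tau>j/m$, we have $\|R_t-R_{j/m}\|\le L^2/4$ for $j/m\le t\le\min\{\tau,(j+1)/m\}$.*

*Proof.* Stop all processes at $\tau$. Constants written $C$ do not depend on $A$, while those in $O(\cdot)$ may.

Between arrivals, $\dot R=-\xi R^2$. When $h$ arrives, the Sherman–Morrison formula shows that $R$ jumps by

$$J_h=\xi_hRa_ha_h^\top R,\qquad\xi_h=(1-s-g_{hh})^{-1}>0.$$

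In particular, $R_\tau$ is well defined. The drift of $R$ is $R\Delta R$, where by (8) and (9)

$$\Delta=\sum\nolimits'_h\xi_ha_ha_h^\top-\xi I,\qquad\|\Delta\|\le CL^{-4}e^{At}. \tag{10}$$

We freeze each of $g_{ef}$, $S_e$ and $F_e$ just before one of its own indices arrives, so its jumps come only from other indices. We apply Lemma B.1 to the martingale part of each process and take a union bound over polynomially many events.

**Estimation of $H_t$.** The jumps, drift and variance rate are $O(1)$. Hence $\|H_t\|=O(L)$.

**Estimation of $g_{ef}$.** The jumps are $\xi_hg_{eh}g_{hf}=O(L^{-8})$. The variance rate is at most $C\sqrt{F_eF_f}=O(L^{-10})$, so the martingale part is $O(L^{-9/2})$.

The drift is $a_e^\top R\Delta Ra_f+O(p)$, where the last term accounts for the omitted indices $h\in\{e,f\}$. Since $S_e$ and $S_f$ are bounded, (10) bounds the drift by $CL^{-4}e^{At}$ in absolute value. Therefore

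$$|g_{ef}|\le o(L^{-4})+(C/A)L^{-4}e^{At}.$$

**Estimation of $S_e$.** The jumps are

$$2\xi_hg_{eh}\,a_h^\top R^2a_e+\xi_h^2g_{eh}^2S_h=O(L^{-4}).$$

By (8), the variance rate is $O(L^{-8}\|R^2a_e\|^2+F_e)=O(L^{-4})$. So the martingale part is $o(1)$.

Equation (8) also gives $\sum'_{h\ne e}g_{eh}^2\le(1+O(p))S_e$. The drift is thus

$$2a_e^\top R\Delta R^2a_e+O(p)+\sum\nolimits'_{h\ne e}\xi_h^2g_{eh}^2S_h\le\xi^2\bar S(t)^2+o(1).$$

Integrating yields $S_e\le s^2/\gamma+\bar S(t)-\bar S(0)+o(1)<\bar S(t)$.

**Estimation of $F_e$.** Put $y=\sum'_{f\ne e}g_{ef}^3a_f$. By (8) and the Cauchy–Schwarz inequality, $\|y\|^2\le2\sum'_{f\ne e}g_{ef}^6=O(L^{-18})$. The arrival of $h\ne e$ changes $F_e$ by

$$\sum\nolimits'_{f\ne e,h}\big[(g_{ef}+\xi_hg_{eh}g_{hf})^4-g_{ef}^4\big]-p'g_{eh}^4=4\xi_hg_{eh}\,a_h^\top Ry+\omega_h.$$

Hölder's inequality bounds the terms of order two to four in $g_{eh}$ by $Cg_{eh}^2\max\{F_e,F_h\}$. The corrections from $f=h$ are at most $Cpg_{eh}^4$. Hence $|\omega_h|\le Cg_{eh}^2L^{-10}e^{At}$.

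Since $|a_h^\top Ry|\le\sqrt{S_h}\|y\|$, the jumps are $O(L^{-13})$. The variance rate is $O(L^{-8}\|Ry\|^2+L^{-30})=O(L^{-22})$. So the martingale part is $O(L^{-21/2})$.

Between arrivals, $\dot F_e=-4\xi a_e^\top R^2y$. The drift is therefore

$$4a_e^\top R\Delta Ry+O(p\|y\|)+\sum\nolimits'_{h\ne e}\omega_h\le O(L^{-11})+CL^{-10}e^{At}.$$

This gives $F_e\le o(L^{-10})+(C/A)L^{-10}e^{At}$.

For $A\ge2C$, the last four inequalities in (9) thus remain strict at time $\tau$. This proves (a).

**Estimation of $R$.** We have $\|J_h\|=\xi_hS_h=O(1)$ and

$$\sum\nolimits'_hJ_h^2=R\Big(\sum\nolimits'_h\xi_h^2S_ha_ha_h^\top\Big)R\preceq CR^2.$$

The variance rate is thus $O(L^4)$, and the drift is $O(1)$ by (10). On each interval $[j/m,(j+1)/m]$, Lemma B.1 bounds the change in $R$ by $O(L^2\sqrt{L/m}+L)=o(L^2)$. This proves (b). ∎

### Proof of Theorem 4.1

*Proof.* For $t<\tau$, the matrix $u_z(t)I-H_t$ is definite with the sign of $z$. This holds at $t=0$, and no eigenvalue crosses zero between arrivals because $\|R\|$ is bounded. At an arrival, $R$ increases, which settles the case $z>0$. The matrix $u_z(t)I-H_t$ decreases, which settles the case $z<0$.

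Fix $z$ with $0<|z|<\sqrt\gamma$. Choose $z_0$ of the same sign with $|z|<|z_0|<\sqrt\gamma$, and let $z_0,z_1,\dots,z_m=z$ be equally spaced. Denote their stopping times by $\tau_j$, and work on the event that Lemma B.2 holds for all of them.

We show by induction that $\tau_j>j/m$. The case $j=0$ was noted above, so suppose $\tau_j>j/m$. Between $z$ and $z_0$,

$$\partial_zu_z(t)=t-\gamma/z^2\le-c<0.$$

For $t\le j/m$, the barrier $u_{z_j}(t)$ lies outside the spectrum of $H_t$, and $u_{z_{j+1}}(t)$ lies farther out by at least $c'/m$. The resolvent for $z_{j+1}$ therefore has norm at most $m/c'\le L^2/2$ on $[0,j/m]$. Part (a) gives $\tau_{j+1}>j/m$. Parts (b) and (a) then give $\tau_{j+1}>(j+1)/m$.

Hence $\tau_m>1$. The spectrum of $H$ lies below $u_z(1)=1+\gamma+z+\gamma/z$ if $z>0$, and above it if $z<0$. As $z\to\pm\sqrt\gamma$, this value tends to $\lambda_\pm$. This proves the first assertion.

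For the second, note that $|\Omega|\le C\operatorname{tr}H=o(n^3)$. By (7) and (9),

$$\frac1d\operatorname{tr}R_1=\frac pd\sum_{e\notin\Omega}(s+g_{ee})+\frac pd\operatorname{tr}(R_1H)=\frac s\gamma+o(1).$$

The limit $G=s/\gamma$ satisfies $u_z(1)=1/G+1/(1-\gamma G)$ and tends to zero as $u_z(1)\to\infty$. This characterizes the Stieltjes transform of $\mu_\gamma$. The transforms thus converge at every point of $(\lambda_+,\infty)$. Since the supports are uniformly bounded, the distributions converge. ∎

### Proof of Corollary 4.2

*Proof.* By Theorem 4.1 we may assume $\|I-\alpha H\|\le\rho_*+\delta/2$ and $\|\mathscr P_\Omega\mathscr P_{\mathbb T}\|\le2\sqrt p$. Let $\mathcal E=\mathcal X-\mathcal X_*$ satisfy $\|\mathcal E\|_F\le c\sqrt p\,\sigma_{\min}$. By (F2), $\|\mathscr P_\Omega\mathcal E\|_F\le C\sqrt p\|\mathcal E\|_F$. We have

$$p^{-1}\mathscr P_{\mathbb T_{\mathcal X}}\mathscr P_\Omega\mathcal E-H\mathscr P_{\mathbb T}\mathcal E=p^{-1}(\mathscr P_{\mathbb T_{\mathcal X}}-\mathscr P_{\mathbb T})\mathscr P_\Omega\mathcal E+p^{-1}\mathscr P_{\mathbb T}\mathscr P_\Omega(\mathcal E-\mathscr P_{\mathbb T}\mathcal E).$$

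By (F2) and (F3), the right side has norm at most $Cc\|\mathcal E\|_F$. Applying (6) with $\mathcal Z=(I-\alpha H)\mathscr P_{\mathbb T}\mathcal E$ gives

$$\|\mathcal X^+-\mathcal X_*\|_F\le(\rho_*+\delta/2+Cc)\|\mathcal E\|_F.$$

Choose $c$ so that $Cc\le\delta/2$. The new iterate is closer than $\sigma_{\min}$ to $\mathcal X_*$, so it lies in $\mathbb M_r$, and the argument repeats. ∎

## C. Appendix

Fix a smooth compactly supported function $\chi$ with $\chi(x)=x$ on $[0,5]$, and put $\widetilde H=\chi(H)$. Then $\widetilde H=H$ with overwhelming probability, and $\|H\|\le1/p\le n^3$ always. Replacing $H$ by $\widetilde H$ therefore changes each expectation below by $o(1)$.

Adding one index to $\Omega$ changes $e^{\mathrm i\theta H}$ by at most $|\theta|$ in nuclear norm, by Duhamel's formula. By Fourier inversion, it changes $\widetilde H$ by $O(1)$ in nuclear norm. The same holds for any product of boundedly many factors, each equal to $\widetilde H$ or to a deterministic matrix of bounded norm. The next lemma thus applies to traces of such products, and to suprema of such traces.

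**Lemma C.1.** *Suppose $\Phi(\Omega)$ changes by $O(1)$ when one index is added. Then for each $\delta>0$ there is $c>0$ with $\Pr(|\Phi-\mathbb E\Phi|>\delta d)\le2e^{-cd}$.*

*Proof.* Reveal the indices one at a time. The Doob martingale has increments $O(1)$ and total conditional variance $O(pn^3)=O(d)$. Apply the scalar Freedman inequality. ∎

The monic orthogonal polynomials of $\mu_\gamma$ are

$$Q_0=1,\qquad Q_1=x-1,\qquad Q_{\ell+1}=(x-1-\gamma)Q_\ell-\gamma Q_{\ell-1}.$$

They satisfy $\int Q_\ell^2\,\mathrm d\mu_\gamma=\gamma^\ell$ and $Q_\ell(0)=(-1)^\ell$. Put $x_e=\mathbf 1_{e\in\Omega}-p$ and $A_e=a_ea_e^\top$, and define

$$Y_\ell=\sum_{e_1,\dots,e_\ell\text{ distinct}}x_{e_1}\cdots x_{e_\ell}\,A_{e_1}\cdots A_{e_\ell}.$$

For $\mathbf e=(e_1,\dots,e_\ell)$, let $w(\mathbf e)=\prod_{j<\ell}a_{e_j}^\top a_{e_{j+1}}$. Then $A_{e_1}\cdots A_{e_\ell}=w(\mathbf e)\,a_{e_1}a_{e_\ell}^\top$. Summing out one end at a time with (7) gives

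$$p^\ell\sum_{\mathbf e}w(\mathbf e)^2\le pn^3=O(d). \tag{11}$$

**Lemma C.2.** *For fixed $\ell\ge1$, $\ \mathbb E\|Q_\ell(H)-Y_\ell\|_F^2=o(d)$.*

*Proof.* We have $H=I+\sum_ex_eA_e$, and $Q_\ell$ is monic. So $Q_\ell(H)-Y_\ell$ is a sum of terms that each involve fewer than $\ell$ of the independent centered variables $x_e$. It is therefore orthogonal to $Y_\ell$ in expectation. Theorem 4.1 gives $\mathbb E\|Q_\ell(H)\|_F^2=(\gamma^\ell+o(1))d$, so it suffices to prove the same estimate for $Y_\ell$.

Expanding gives $\mathbb E\|Y_\ell\|_F^2=(1-p)^\ell\sum_\pi I_\ell(\pi)$, where $\pi$ ranges over permutations of $[\ell]$ and

$$I_\ell(\pi)=p^\ell\sum_{\mathbf e\text{ distinct}}\operatorname{tr}\big(A_{e_\ell}\cdots A_{e_1}A_{e_{\pi(1)}}\cdots A_{e_{\pi(\ell)}}\big).$$

If $\pi(1)\ne1$, the trace is at most $\varepsilon|w(\mathbf e)w(\mathbf e_\pi)|$ in absolute value. The Cauchy–Schwarz inequality and (11) then give $I_\ell(\pi)=O(\varepsilon d)$.

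If $\pi(1)=1$, sum over $e_1$ first. By (7), $p\sum_{e_1\notin\{e_2,\dots,e_\ell\}}A_{e_1}^2=\gamma I+O(\varepsilon)$ in operator norm. Bounding the error as before gives $I_\ell(\pi)=\gamma I_{\ell-1}(\pi')+O(\varepsilon d)$, where $\pi'$ is the remaining permutation and $I_0=d$.

By induction, the identity permutation contributes $(\gamma^\ell+O(\varepsilon))d$, and every other permutation contributes $O(\varepsilon d)$. ∎

### Proof of Theorem 4.3

*Proof.* The choice $G_i=I$ gives the upper bound. For the lower bound, it suffices to consider metrics with $\operatorname{cond}(B^{-1}H)\le\lambda_+/\lambda_-$. By Theorem 4.1, these have $\operatorname{cond}(B)\le\Lambda:=2(\lambda_+/\lambda_-)^2$.

For fixed nonzero $v\in\mathbb V_i$, every tensor $x\otimes v$ with $x\in\mathbb R^n$ is tangent. Its Rayleigh quotient for $B$ is a constant multiple of $x^\top G_ix/\|x\|^2$. Hence $\operatorname{cond}(G_i)\le\Lambda$, and we may rescale so that $I\preceq G_i\preceq\Lambda I$.

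We claim that for each $\ell\ge1$, in probability,

$$\sup_{I\preceq G_i\preceq\Lambda I}|\operatorname{tr}(BQ_\ell(H))|=o(d). \tag{12}$$

**Reduction to diagonal blocks.** A tensor $x\otimes v\in\mathbb T_i$ with $U_i^\top G_ix=0$ is $\mathscr W$-orthogonal to the other three summands of (2). This is the orthogonality behind (Zhang et al., 2025, Proposition 3.3). Such tensors span a subspace of codimension at most $r^2$ in $\mathbb T_i$. Each off-diagonal block of $B$ therefore has rank at most $r^2$. Flatness gives $r=o(n)$, so these blocks contribute $O(r^2)=o(d)$ to (12).

Put $K_i=U_i^\top G_iU_i$. The diagonal blocks of $B$ are $K_1\otimes K_2\otimes K_3$ and $M_i\otimes\Gamma_i$ for $i=1,2,3$. Here $\|M_i\|\le\Lambda$, and $\Gamma_i$ is the compression of $\bigotimes_{j\ne i}K_j$ to $\mathbb V_i$. Thus $I_r\preceq\Gamma_i\preceq\Lambda^2I_r$.

**Estimate for fixed $K=(K_1,K_2,K_3)$.** Let $\Phi_K(\Omega)$ be the supremum of $|\operatorname{tr}(B'Q_\ell(\widetilde H))|$ over the block-diagonal matrices $B'$ just described. They lie in the linear space

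$$\mathbb L=\Big\{b\,(K_1\otimes K_2\otimes K_3)\oplus\bigoplus_i(M_i\otimes\Gamma_i):\ b\in\mathbb R,\ M_i\text{ arbitrary}\Big\}.$$

Every $M\in\mathbb L$ satisfies $\|M\|\le C\|M\|_F/\sqrt r$. So the Frobenius projection $\Pi_{\mathbb L}$ satisfies $\|\Pi_{\mathbb L}(a_ea_f^\top)\|_F\le C/\sqrt r$. Terms of $Y_\ell$ with different index sets are orthogonal, and (11) gives

$$\mathbb E\|\Pi_{\mathbb L}Y_\ell\|_F^2\le\ell!\,p^\ell\sum_{\mathbf e}w(\mathbf e)^2\,\frac{C^2}r=O(d/r).$$

Since $\Phi_K\le C\sqrt d\,\|\Pi_{\mathbb L}Q_\ell(\widetilde H)\|_F$, Lemma C.2 yields $\mathbb E\Phi_K=o(d)$, uniformly in $K$.

**Uniformity in $K$.** The function $\Phi_K/d$ is $O(1)$-Lipschitz in $K$ for the operator norm. For fixed $\delta$, the admissible $K$ have a $\delta$-net of size $e^{O(r^2)}=e^{o(d)}$. Lemma C.1 and a union bound prove (12).

**Conclusion.** Expand a fixed polynomial $\phi$ in the $Q_\ell$. By (12), uniformly over the metrics,

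$$\operatorname{tr}(B\phi(H))=\operatorname{tr}B\int\phi\,\mathrm d\mu_\gamma+o(d).$$

Let $b_-$ and $b_+$ be the extreme eigenvalues of $B^{-1}H$, so that $b_-B\preceq H\preceq b_+B$. Take traces against $\phi(H)$, where $\phi\ge0$ on $\mathbb R$ and $\int\phi\,\mathrm d\mu_\gamma=1$. This gives

$$b_-\frac{\operatorname{tr}B}d-o(1)\le\int x\phi\,\mathrm d\mu_\gamma\le b_+\frac{\operatorname{tr}B}d+o(1).$$

With $\phi$ proportional to a large even power of $x-\lambda_\mp$, the integral is arbitrarily close to $\lambda_\pm$. Hence $b_+/b_-\ge\lambda_+/\lambda_--o(1)$. Finally, the smallest spectral radius of $I-\alpha B^{-1}H$ over $\alpha$ is $(b_+-b_-)/(b_++b_-)$. ∎

### Proof of Theorem 4.4

*Proof.* Put $Z=\sum_{\ell=0}^t\gamma^{-\ell}$ and $\psi=\sum_{\ell=0}^t(-\gamma)^{-\ell}Q_\ell$. Then $\int\psi q\,\mathrm d\mu_\gamma=q(0)$ for every polynomial $q$ of degree at most $t$. In particular,

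$$\int\psi\,\mathrm d\mu_\gamma=1,\qquad\int\psi^2\,\mathrm d\mu_\gamma=\psi(0)=Z,\qquad x\psi\in\operatorname{span}\{Q_t,Q_{t+1}\}. \tag{13}$$

By Theorem 4.1 and (F1), $\|E_0\|^2=(1+o(1))d$ and $\|\psi(H)E_0\|^2=(Z+o(1))d$ in probability.

**Upper bound.** The polynomial $\psi$ is the orthogonal polynomial of degree $t$ for the measure $x\,\mathrm d\mu_\gamma$. Its $t$ roots therefore lie in $[\lambda_-,\lambda_+]$. Use their reciprocals as step sizes, with $B_j=I$ and $\beta_j=0$. Then $E_t=\psi(H)E_0/Z$, and $\|E_t\|^2/\|E_0\|^2\to1/Z$.

**Lower bound.** Collect the $(3n+2)t$ parameters in a vector $\theta$. By (4), $E_j=(I-M_jH)E_0$, where $M_{-1}=M_0=0$ and

$$M_{j+1}=M_j+\alpha_jB_j^{-1}(I-HM_j)+\beta_j(M_j-M_{j-1}).$$

For deterministic $\theta$, the entries of $M_t$ are polynomials of degree at most $t-1$ in the $x_e$. Hence $\mathbb E\operatorname{tr}(M_tY_\ell)=0$ for $\ell\ge t$. Also $\mathbb E\|M_t\|_F^2=O(d)$. By (13), Lemma C.2 and the Cauchy–Schwarz inequality, $\mathbb E\operatorname{tr}(M_tH\psi(H))=o(d)$.

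Let $D_\theta$ be the matrix $\psi(H)(I-M_tH)$ with $\widetilde H$ in place of $H$ throughout. We have shown that $\mathbb E\operatorname{tr}D_\theta=d+o(d)$, uniformly in $\theta$. Since $\|D_\theta\|=O(1)$, Lemma C.1 and (F1) give, for each fixed $\delta>0$,

$$\Pr\big(|E_0^\top D_\theta E_0-d|>\delta d\big)\le4e^{-cd}.$$

Because $B_j\succeq I$, the map $\theta\mapsto D_\theta$ is $O(1)$-Lipschitz from the maximum norm to the operator norm. The parameter set has a $\delta$-net of size $e^{O(n)}$, and $n=o(d)$ because $r\to\infty$. A union bound now shows that, in probability and simultaneously for all $\theta$,

$$\langle\psi(H)E_0,E_t\rangle=(1+o(1))d.$$

The Cauchy–Schwarz inequality gives $\|E_t\|^2\ge(1-o(1))d/Z$, which completes the proof. ∎
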